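# On the Exact Asymptotic Error and Consistency of $\ell_1$-Regularized Spectral Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Karlsson and Ning bounded the error of $\ell_1$-regularized spectral estimation in a transportation distance. For $N$ samples in white noise their bound has order $(\log N/N)^{1/4}$, and they conjectured that the estimate converges weak\* with probability one.

We determine how far these statements can be improved. The signal is a fixed sum of $L$ sinusoids, and the noise is i.i.d. with zero mean and finite variance $\sigma^2$. The dictionary is either continuous or a grid, with gaps at most $2\pi/N$, that contains the true frequencies. Almost surely, the smallest error over all tunings is $(1+o(1))L\sigma\sqrt{\log N/N}$, and it is attained when the residual bound equals the realized noise norm. For the constant residual bound $\sigma$, we give a necessary and sufficient condition on the noise for almost sure convergence of the magnitudes. A finite fourth moment suffices, but the conjecture fails for Student noise with three or four degrees of freedom. Finally, when the squared noise modulus has finite positive variance, the best almost sure rate for deterministic residual bounds is $(\log\log N/N)^{1/4}$, and we find its sharp constant.

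**Index Terms**—Spectral estimation, sparse recovery, lower bounds, optimal mass transport, strong consistency.

## I. INTRODUCTION

Suppose that we observe $L\ge1$ sinusoids in white noise,
$$y_n=\frac1{\sqrt N}\Big(\sum_{\lambda\in\Lambda}\alpha_\lambda e^{in\lambda}+\xi_n\Big),\qquad n=0,\dots,N-1,\tag{1}$$
where $\Lambda\subset\mathbb T=\mathbb R/2\pi\mathbb Z$ has $L$ elements and the $\xi_n$ have variance $\sigma^2$. Put $a(\theta)=N^{-1/2}(e^{in\theta})_{n=0}^{N-1}$, and let $Ax=\int a\,dx$ for a complex measure $x$. Then (1) reads $y=Ax_{\rm true}+w$, with $x_{\rm true}=\sum_\lambda\alpha_\lambda\delta_\lambda$ and $w=N^{-1/2}(\xi_n)_{n<N}$. Basis pursuit denoising with frequency set $\Omega$ and radius $\epsilon$ returns
$$x_{\rm est}\in\arg\min\{\|x\|_1:\ \operatorname{supp}x\subset\Omega,\ \|y-Ax\|_2\le\epsilon\}.\tag{2}$$

Since neighbouring atoms are almost parallel, Karlsson and Ning [1] measure the error of (2) by a transportation distance $\tilde T$ between $|x_{\rm est}|$ and $|x_{\rm true}|$. For $\epsilon=\|w\|_2$, their Theorem 7 gives a bound of order $(\log N/N)^{1/4}$. In their Remark 11 they conjecture almost sure weak\* convergence as $N\to\infty$ with the noise level $\epsilon$ held constant.

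Although $\|w\|_2\to\sigma$, the choices $\epsilon=\|w\|_2$ and $\epsilon=\sigma$ behave very differently. We compute the error to first order as a function of $\epsilon^2-\|w\|_2^2$, for a fixed signal and any i.i.d. noise of finite variance (Assumption 1 below). For circular complex Gaussian noise, the consequences are as follows.

| Radius | Almost sure size of $\tilde T$ |
|---|---|
| $\epsilon=\|w\|_2$, or the best radius in hindsight | $L\sigma\sqrt{\log N/N}$ |
| Best deterministic sequence | $\sigma(8L^2\log\log N/N)^{1/4}$ |
| $\epsilon=\sigma$ | $\sigma\sqrt{\log\log N/\log N}$ |

The first entry is an asymptotic equivalent and the others are exact upper envelopes. In the second, the constant is an infimum over sequences. Thus the exponent $1/4$ of [1] improves to $1/2$ under the tuning assumed there, but it is the correct exponent for radii chosen in advance. With $\epsilon=\sigma$ convergence is only logarithmic, and heavier tails destroy it.

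Section II gives the assumptions and reviews known bounds. Section III explains the mechanism in an example, and Section IV recalls the distance. Section V derives the error formula. Section VI applies it to deterministic radii and to the conjecture. The longer proofs are in the Appendix.

We write $|x|$ for the variation measure of $x$ and $\|x\|_1$ for its total mass. The distance on $\mathbb T$ is $|\theta-\phi|$, and $u_\pm=\max(\pm u,0)$. For $v\in\mathbb C^N$, let $\hat v(\theta)=a(\theta)^*v$. Finally,
$$\tau=\sigma\sqrt{\log N/N},\qquad \ell_N=\sqrt{N\log N},\qquad \Delta=\|x_{\rm est}\|_1-\|x_{\rm true}\|_1 .$$

## II. $\ell_1$ REGULARIZATION AND KNOWN BOUNDS

The following assumption is in force throughout.

**Assumption 1:** The set $\Lambda$ and the amplitudes $\alpha_\lambda\neq0$ do not depend on $N$. The noise is a single sequence $\xi_0,\xi_1,\dots$ of independent copies of a real or complex variable $\xi$, with $E\xi=0$ and $E|\xi|^2=\sigma^2\in(0,\infty)$. The deterministic closed set $\Omega=\Omega_N\subset\mathbb T$ contains $\Lambda$ and meets every closed arc of length $2\pi/N$.

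Such a set has at least $N$ points, so (2) is feasible for all $\epsilon\ge0$. Minimizers exist by weak\* compactness, and our results hold for every choice of minimizer. We will often use that $\Delta$ is a nonincreasing function of $\epsilon$.

The closest upper bounds are those of Tang, Bhaskar and Recht [2]. They treat Gaussian noise and the penalized form of (2) with a sufficiently large penalty. With high probability, they bound the spurious mass and the amplitude errors by a constant times $L\tau$. Related localization results are in [3], [4], [5], and bounds in partial transport distances are in [6]. These results are nonasymptotic and allow separations of order $1/N$, which ours do not. They do not give the leading constant or a lower bound valid for all tunings. From this literature we take the use of a dual polynomial with near and far regions.

The closest lower bounds are those of Berk, Plan and Yılmaz [7], [8]. They show that the residual-constrained program has suboptimal squared $\ell_2$ risk for very sparse vectors, with identity or random measurement matrices. The cause they identify, the fluctuation of $\|w\|_2$, also drives Section VI. It is known for residual-based stopping rules as well [9]. Our contribution is the exact almost sure error for the coherent Fourier dictionary, and the resulting criterion for consistency.

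## III. MOTIVATING EXAMPLE

This section is heuristic and is not used in the proofs. Let $L=1$, let the noise be circular Gaussian, and let $\Omega$ be the uniform grid with $N$ points. Then $A$ is unitary, and (2) soft-thresholds $\hat y$ at some level $t$. The true line loses mass about $t$. Spurious lines of total mass $m=\sum_{\theta\ne\lambda}(|\hat w(\theta)|-t)_+$ appear, and
$$\epsilon^2-\|w\|_2^2\approx t^2-\sum_{\theta\ne\lambda}(|\hat w(\theta)|^2-t^2)_+\approx t^2-2tm .$$
The sum has mean about $\sigma^2e^{-Nt^2/\sigma^2}$, which determines $t$.

If $\epsilon=\|w\|_2$, this gives $t\approx\tau$ and $m\approx\tau/2$. If $\epsilon=\sigma$, the left side has order $N^{-1/2}$ and is negative about half of the time. In that case $t\approx\tau/\sqrt2$, and $m$ has order $1/\sqrt{\log N}$. A slightly larger fluctuation of the noise energy would keep $m$ from tending to zero.

## IV. TRANSPORTATION DISTANCE

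Let $k_\phi(\theta)=a(\theta)^*a(\phi)$ and $c(\theta,\phi)=1-|k_\phi(\theta)|$. For $N\ge2$ and an absolute constant $c_0>0$,
$$|k_\phi(\theta)|\le\frac{\pi}{N|\theta-\phi|},\qquad c(\theta,\phi)\ge c_0\min(1,N^2|\theta-\phi|^2).\tag{3}$$
The first bound follows by summing the geometric series, and it gives $c\ge1/2$ when $|\theta-\phi|\ge2\pi/N$. For closer points, keep the terms with $|j-n|\le N/2$ in
$$2c\ge1-|k_\phi|^2=N^{-2}\sum_{j,n}\big(1-\cos((j-n)(\theta-\phi))\big).$$

Let $T(\rho_0,\rho_1)$ be the minimal cost, under $c$, of transporting one nonnegative measure to another of equal mass. The distance used in [1] is
$$\tilde T(x_0,x_1)=\inf_{\|\rho_0\|_1=\|\rho_1\|_1}\Big(T(\rho_0,\rho_1)+\sum_{j=0}^1\big\||x_j|-\rho_j\big\|_1\Big).$$
We abbreviate $\tilde T(x_{\rm est},x_{\rm true})$ to $\tilde T$. If $|f_0|,|f_1|\le1$ and $f_0(\theta)+f_1(\phi)\le c(\theta,\phi)$, integration against a transportation plan gives
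$$\tilde T(x_0,x_1)\ge\int f_0\,d|x_0|+\int f_1\,d|x_1|.\tag{4}$$
In particular, $\tilde T\ge|\Delta|$.

Given disjoint arcs $I_\lambda\ni\lambda$, let $F$ be the complement of their union, and put
$$t_\lambda=|\alpha_\lambda|-|x_{\rm est}|(I_\lambda),\qquad m_F=|x_{\rm est}|(F),\qquad J=\sum_\lambda\int_{I_\lambda}c(\theta,\lambda)\,d|x_{\rm est}|.$$

**Lemma 2:** Let $0<\eta<1$. If $c\ge1-\eta$ on $F\times\Lambda$, then
$$(1-\eta)\max\Big(m_F,\sum_\lambda t_\lambda\Big)\le\tilde T\le J+\max\Big(m_F+\sum_\lambda(t_\lambda)_-,\ \sum_\lambda(t_\lambda)_+\Big).$$

*Proof:* For the lower bound, apply (4) to the pairs $(1-\eta)(1_F,1_\Lambda-1)$ and $(1-\eta)(1_F-1,1_\Lambda)$.

For the upper bound, move mass $\min(|x_{\rm est}|(I_\lambda),|\alpha_\lambda|)$ from each $I_\lambda$ to $\lambda$, at total cost at most $J$. The two entries of the maximum are the masses left on the two sides. Match as much of them as possible and delete the rest. Both operations cost at most one per unit. ∎

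## V. THE ERROR AS A FUNCTION OF THE RADIUS

The following definition makes the quantities of Section III precise.

**Definition 3:** The *slack* of a radius is $s=\epsilon^2-\|w\|_2^2$. A sequence of radii, possibly dependent on the noise, is *admissible* if $s\to0$ and, for some $\kappa>0$, $s\ge-N^{-\kappa}$ for all large $N$. For such a sequence and large $N$, put
$$t=\begin{cases}\sqrt{s/L},& s\ge L\tau^2,\\ \tau,&-\sigma^2/N\le s\le L\tau^2,\\ \sigma\sqrt{\log(\sigma^2/|s|)/N},&s\le-\sigma^2/N,\end{cases}$$
and
$$m=\frac{Lt^2-s}{2t}\ge0,\qquad\Phi=\max(Lt,m).$$

Call a sequence $v=v_N\in\mathbb C^N$ *quiet* if, for every fixed $R$, we have $\hat v=o(\tau)$ uniformly within distance $R/N$ of $\Lambda$. The next lemma, proved in the Appendix, contains all that this section needs about the noise. It is related to classical results on periodogram maxima [10], [11].

**Lemma 4:** With probability one, the following hold.

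1) The sequence $w$ is quiet.
2) If $0<\beta<\beta'\le1$ and $N$ is large, there is a $2\pi/N$-separated set $\Theta\subset\Omega$ with $|\Theta|\ge N^{1-\beta'^2}$ on which $|\hat w|\ge\beta\tau$.
3) If $0<\beta<\beta'$, there is a quiet sequence $v$ with $\|\hat v\|_\infty\le\beta'\tau$ and $\|w-v\|_2^2\le\sigma^2N^{-\beta^2}$ for large $N$.

### A. Locating the mass

We use the peaks in 2) to build a feasible point of (2), and the clipped noise in 3) to build a dual vector. The two resulting bounds on $\Delta$ agree to first order. This forces every minimizer to distribute its mass as in Section III.

**Lemma 5 (Main Lemma):** Fix a realization satisfying Lemma 4 and an admissible sequence of radii. Let $0<\eta<1/4$, $R=8\pi L/\eta$ and $I_\lambda=\{\theta:|\theta-\lambda|\le R/N\}$. For all large $N$,
$$\sum_\lambda|t_\lambda-t|+|m_F-m|+J\le C\sqrt\eta\,\Phi,\qquad\|A(x_{\rm est}-x_{\rm true})\|_2\le C\Phi,$$
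where $C$ depends only on $L$.

*Proof:* See Appendix B. ∎

Let $B_\lambda=\{\theta:|\theta-\lambda|\le2\pi/N\}$ be the main lobe at $\lambda$. We can now state the error formula.

**Theorem 6:** Under Assumption 1, with probability one, every admissible sequence of radii satisfies:

a) $|x_{\rm est}|(B_\lambda)=|\alpha_\lambda|-t+o(\Phi)$ for each $\lambda\in\Lambda$;

b) $|x_{\rm est}|(\mathbb T\setminus\bigcup_\lambda B_\lambda)=m+o(\Phi)$, and hence $\Delta=m-Lt+o(\Phi)$;

c) $\tilde T=(1+o(1))\Phi$;

d) if $\Phi\to0$, then $x_{\rm est}\to x_{\rm true}$ and $|x_{\rm est}|\to|x_{\rm true}|$ weak\*.

*Proof:* By (3), the sets $I_\lambda\setminus B_\lambda$ carry total mass at most $2J$, and $c\ge1-\eta$ on $F\times\Lambda$. Since $\eta$ is arbitrary, Lemmas 2 and 5 give a)–c).

For d), fix $\eta$. By (3), $|1-k_\lambda(\theta)|\le\min(2,N|\theta-\lambda|)\le C\sqrt{c(\theta,\lambda)}$. Expanding $a(\lambda)^*A(x_{\rm est}-x_{\rm true})$ and using Lemma 5 and the Cauchy–Schwarz inequality, we get
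$$|x_{\rm est}(I_\lambda)-\alpha_\lambda|\le C\Phi+C\sqrt{J\|x_{\rm est}\|_1}+O(1/N)\to0 .$$
Also $|x_{\rm est}|(I_\lambda)\to|\alpha_\lambda|$ and $m_F\to0$. The arcs shrink to points, so both limits follow. ∎

### B. A lower bound for every tuning

**Corollary 7:** Under Assumption 1, with probability one,
$$\inf_{\epsilon\ge0}\tilde T=(1+o(1))\,L\sigma\sqrt{\log N/N}.$$
Every sequence of radii with $|s|\le L\tau^2$ attains this value asymptotically. For $\epsilon=\|w\|_2$, each main lobe loses mass $(1+o(1))\tau$, and the mass outside the main lobes is $(1+o(1))L\tau/2$.

*Proof:* If $|s|\le L\tau^2$, then $t\sim\tau$ and $m\le(1+o(1))L\tau$. If $s=0$, then $t=\tau$ and $m=L\tau/2$. Theorem 6 gives the last two claims.

If $|s|\le4L\tau^2$, then $\Phi\ge Lt\ge(1-o(1))L\tau$. At $s=4L\tau^2$ we have $\Delta\sim-2L\tau$, and at $s=-4L\tau^2$ we have $\Delta\sim3L\tau/2$. Monotonicity of $\Delta$ now gives $\tilde T\ge|\Delta|\ge L\tau$ for all remaining radii, once $N$ is large. ∎

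A minimizer of the penalized problem solves (2) with $\epsilon$ equal to its own residual norm. The lower bound therefore also applies to the Lasso and to atomic norm soft thresholding, for any data-dependent penalty.

## VI. RADII CHOSEN IN ADVANCE

The radius $\|w\|_2$ is not observable, so we turn to deterministic radii. Put
$$S_N=\sum_{n<N}(|\xi_n|^2-\sigma^2),\qquad V_N=\frac{(S_N)_+}{\sigma\sqrt{2N\log N}}.$$

**Proposition 8:** Let $\epsilon=\sigma$. With probability one, each of $\tilde T$, $\Delta$ and $\Phi$ equals $V_N+o(1)$ along every subsequence on which $V_N$ is bounded. Along every subsequence on which $V_N\to\infty$, we have $\Delta\to\infty$.

*Proof:* Here $s=-S_N/N\to0$ by the strong law, and $s_-=\sqrt2\,\tau V_N$. Theorem 6 applies along subsequences, since we may use slack zero at the other indices.

Suppose that $V_N\to V<\infty$ along a subsequence. Then the radii are admissible and $t\to0$. Moreover $t\ge(1-o(1))\tau/\sqrt2$, with $t\sim\tau/\sqrt2$ if $V>0$. Thus $m=s_-/(2t)+O(t)\to V$, which proves the first claim.

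If $V_N\to\infty$, compare with the radius of slack $-\sqrt2\,\tau V$ for a fixed $V$. Monotonicity gives $\liminf\Delta\ge V$, and $V$ is arbitrary. ∎

It remains to find $\limsup V_N$. Let $X_0,X_1,\dots$ be independent copies of a centered real variable $X$ with $E[X^2/\log(e+|X|)]<\infty$. Einmahl and Li [12, Corollary 2 and Theorem 3] proved that, almost surely,
$$\limsup_{N\to\infty}\frac{\sum_{n<N}X_n}{\sqrt{2N\log N}}=\Big(\frac12\limsup_{u\to\infty}\frac{\log\log u}{\log u}E[X^2;|X|\le u]\Big)^{1/2}\in[0,\infty].\tag{5}$$
We also need a one-sided statement for the case where the moment is infinite.

**Lemma 9:** If $X$ is centered and bounded below, and $E[X^2/\log(e+|X|)]=\infty$, then the left side of (5) is almost surely infinite.

*Proof:* See Appendix C. ∎

Define
$$\mathcal Q=\limsup_{u\to\infty}\frac{\log\log u}{\log u}\,E\big[|\xi|^4;|\xi|\le u\big]\qquad\text{if }E\frac{|\xi|^4}{\log(e+|\xi|)}<\infty,$$
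and $\mathcal Q=\infty$ otherwise.

**Theorem 10:** Under Assumption 1, with $\epsilon=\sigma$, almost surely
$$\limsup_{N\to\infty}\tilde T=\limsup_{N\to\infty}\big(\|x_{\rm est}\|_1-\|x_{\rm true}\|_1\big)=\frac{\sqrt{\mathcal Q}}{2\sigma}.$$
Consequently, $|x_{\rm est}|\to|x_{\rm true}|$ weak\* almost surely if and only if $\mathcal Q=0$. In that case $x_{\rm est}\to x_{\rm true}$ weak\* as well. If $\mathcal Q=\infty$, then almost surely neither $x_{\rm est}$ nor $|x_{\rm est}|$ converges weak\*.

*Proof:* Take $X=|\xi|^2-\sigma^2$. Then
$$E[X^2;|X|\le u]=E\big[|\xi|^4;|\xi|\le\sqrt{u+\sigma^2}\big]+O(1).$$
So (5) and Lemma 9 give $\limsup V_N=\sqrt{\mathcal Q}/(2\sigma)$, and Proposition 8 gives the formula.

If $\mathcal Q=0$, apply Theorem 6 d). If $\mathcal Q>0$, the total masses do not converge to $\|x_{\rm true}\|_1$. If $\mathcal Q=\infty$ they are unbounded, whereas weak\* convergent sequences are bounded in norm. ∎

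**Example 11:** Let $\xi$ have Student's distribution with $d>2$ degrees of freedom. The noise is symmetric and has finite variance, and its density decays like $|u|^{-d-1}$. Hence $\mathcal Q=0$ for $d>4$, and $\mathcal Q=\infty$ for $2<d\le4$. In the latter range the conjecture of [1], with the constant radius $\sigma$, fails almost surely for every signal (1).

We now give the rates when the fourth moment is finite.

**Theorem 12:** In addition to Assumption 1, let $\varsigma^2=\operatorname{Var}|\xi|^2\in(0,\infty)$, and put $z_N=\varsigma\sqrt{2\log\log N/N}$.

a) For $\epsilon=\sigma$, almost surely
$$\limsup_{N\to\infty}\sqrt{\frac{\log N}{\log\log N}}\;\tilde T=\frac\varsigma\sigma .$$

b) For every deterministic sequence of radii, almost surely
$$\limsup_{N\to\infty}\frac{\tilde T}{(8L^2\varsigma^2\log\log N/N)^{1/4}}\ge1 .$$
For $\epsilon^2=\sigma^2+(1+\gamma)z_N$ with $\gamma>0$, this upper limit equals $\sqrt{1+\gamma/2}$.

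*Proof:* By the law of the iterated logarithm, $\limsup\pm S_N/(Nz_N)=1$ almost surely.

In a), it follows that $t=O(\sqrt{z_N})$ and $t\ge(1-o(1))\tau/\sqrt2$. Along a subsequence with $s\sim-z_N$, we have $t\sim\tau/\sqrt2$. Since $\Phi=s_-/(2t)+O(t)$, we get $\limsup\sqrt2\,\tau\Phi/z_N=1$. Now apply Theorem 6.

In b), the denominator is $\sqrt{2Lz_N}$. For the stated radii, $s/z_N$ has lower limit $\gamma$ and upper limit $2+\gamma$. Thus $\Phi=\sqrt{Ls}$ for large $N$, which gives the last claim.

For the lower bound, fix a rational $\beta\in(0,1)$ and put $\gamma=(1-\beta)/2$. Suppose that $\tilde T\le\sqrt{2\beta Lz_N}$ for all large $N$. The slack $(2\beta+\gamma)z_N$ gives $\Delta\sim-\sqrt{(2\beta+\gamma)Lz_N}$. The slack $-\gamma z_N$ gives a positive $\Delta$ of order $z_N/\tau\gg\sqrt{z_N}$. By monotonicity and $\tilde T\ge|\Delta|$, the actual slack eventually lies between these two. Hence
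$$|S_N/N-g_N|\le(\beta+\gamma)z_N\quad\text{for all large }N,\tag{6}$$
where $g_N=\epsilon^2-\sigma^2-\beta z_N$ is deterministic.

We show that (6) has probability zero. Strassen's invariance principle [13] couples $S_N$ with a Brownian motion $W$ so that $S_N-\varsigma W(N)=o(Nz_N)$ almost surely. Fix $\beta'\in(\beta+\gamma,1)$. By Anderson's inequality [14], translating a symmetric convex set cannot increase its centered Gaussian measure. Therefore
$$P\big(|\varsigma W(N)/N-g_N|\le\beta'z_N\text{ for }n_0\le N\le n_1\big)$$
is at most the same probability with $g_N=0$. For each $n_0$, that probability tends to zero as $n_1\to\infty$, by the law of the iterated logarithm. ∎

**Remark 13:** No other constant radius rescues the conjecture. If $\epsilon<\sigma$, the comparison in Proposition 8 gives $\Delta\to\infty$. If $\epsilon>\sigma$, then $(1-\gamma)x_{\rm true}$ is eventually feasible for some fixed $\gamma>0$. This excludes weak\* convergence to $x_{\rm true}$, by lower semicontinuity of the norm. If the conjecture is instead read with $\epsilon=\|w\|_2$, Theorem 6 d) proves it for every noise in Assumption 1.

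**Remark 14:** As in [1], mass is represented by $|x|$. In the borderline case $0<\mathcal Q<\infty$ the magnitudes fail to converge, but we do not decide whether cancellation of phases lets the complex measures converge. We also claim no uniformity in the signal and no rate for the $o(1)$ terms.

## VII. CONCLUSION

For a fixed line spectrum in i.i.d. noise and admissible radii, the transportation error of basis pursuit denoising is determined to first order by the slack $\epsilon^2-\|w\|_2^2$. No tuning asymptotically improves on $L\sigma\sqrt{\log N/N}$. For a radius fixed in advance, the fluctuation of the noise energy governs the error. This is why consistency at a constant radius requires almost four moments, although two suffice when the noise norm is known.

## VIII. APPENDIX

In Parts A and B we rescale so that $\sigma=1$, and hence $\tau=\ell_N/N$. We use four standard facts.

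**(F1)** Bernstein's inequality gives $\|P'\|_\infty\le N\|P\|_\infty$ for trigonometric polynomials of degree at most $N$. Hence $\|P\|_\infty$ is at most twice the maximum of $|P|$ over $8N$ equispaced points.

**(F2)** By the large sieve [15], the matrix with columns $a(\theta)$, indexed by a $2\pi/N$-separated set, has operator norm at most $\sqrt2$.

**(F3)** Fix $B,\beta,\gamma>0$. Let $Y$ be a sum of independent centered real variables bounded by $B$. If $\operatorname{Var}Y\le\gamma N/2$, then $P(Y\ge\beta\ell_N)\le N^{-\beta^2/\gamma+o(1)}$. If $\operatorname{Var}Y=\gamma N/2+O(1)$, then $P(Y\ge\beta\ell_N)\ge N^{-\beta^2/\gamma-o(1)}$. Both bounds are uniform over such sums. They are the exponential inequalities of Bernstein and Kolmogorov [16].

**(F4)** Let $f$ be a convex 1-Lipschitz function of independent complex variables bounded by $B$. Talagrand's inequality gives $P(|f-Ef|>uB)\le Ce^{-u^2/C}$, with $C$ absolute [17, Theorem 2.1.13].

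### A. Proof of Lemma 4

*A uniform bound.* For i.i.d. centered $\zeta_j$ of finite variance, almost surely
$$\limsup_{N\to\infty}\ell_N^{-1}\sup_\theta\Big|\sum_{j<N}\zeta_je^{-ij\theta}\Big|\le C(E|\zeta_0|^2)^{1/2},\tag{7}$$
with $C$ absolute. This is a Salem–Zygmund bound, and we include the argument.

Let $\tilde\zeta$ be an independent copy of $\zeta$. Multiplying the differences $\zeta_j-\tilde\zeta_j$ by independent random signs preserves their law. Condition on the differences and apply Hoeffding's inequality on the grid in (F1). This bounds the supremum for the signed differences by $C(\log N\sum_{j<N}|\zeta_j-\tilde\zeta_j|^2)^{1/2}$, except with probability $O(N^{-2})$. The Borel–Cantelli lemma and the strong law give (7) for $\zeta-\tilde\zeta$.

By Fubini's theorem, for almost every $\zeta$ this bound holds for almost every $\tilde\zeta$. Fix such a $\zeta$, and choose $(N_k,\theta_k)$ realizing its upper limit in (7). The corresponding normalized sums of $\tilde\zeta$ tend to zero in $L^2$, hence almost surely along a subsequence. This proves (7).

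*Truncation and part 1).* For a small rational $\eta>0$, write $\xi_j=\xi_j'+\xi_j''$, where $\xi'_j$ is a centered truncation of $\xi_j$. Choose the truncation level so high that $E|\xi_j''|^2\le\eta^2$. Then $\xi_j'$ is bounded and $(1-\eta)^2\le E|\xi_j'|^2\le1$. By (7), the $\xi''_j$ eventually contribute at most $C\eta\tau$ to $\|\hat w\|_\infty$.

For fixed $\phi$, Hoeffding's maximal inequality and the Borel–Cantelli lemma along powers of two give
$$\max_{k\le N}\Big|\sum_{j<k}\xi_j'e^{-ij\phi}\Big|=o(\ell_N)\quad\text{a.s.}$$
Summation by parts then shows that, for every fixed $R$,
$$\max_{k\le N}\ \sup_{|\theta-\phi|\le R/N}\Big|\sum_{j<k}\xi_j'e^{-ij\theta}\Big|=o(\ell_N).\tag{8}$$
Taking $\phi\in\Lambda$ and letting $\eta\to0$ proves 1).

For 2) and 3) it suffices to treat rational $\beta,\beta'$. Fix $\beta<\beta_1<\beta_2<\beta'$.

*Part 2).* Place consecutive arcs of length $2\pi/N$ in $[\pi/4,3\pi/4]$, and pick a point of $\Omega$ from every second arc. This gives a deterministic $2\pi/N$-separated set $\Gamma$, with $|\Gamma|\ge N/9$ for large $N$. Put
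$$Z_\theta=N^{-1/2}\sum_{j<N}\xi_j'e^{-ij\theta},\qquad f=\Big(\sum_{\theta\in\Gamma}\big(|Z_\theta|-\beta_1\sqrt{\log N}\big)_+^2\Big)^{1/2}.$$
Uniformly on $\Gamma$, the variance of $\operatorname{Re}\sqrt NZ_\theta$ is $\gamma N/2+O(1)$, where $\gamma=E|\xi_0'|^2$. Applying (F3) at level $\beta_2$ gives
$$Ef^2\ge N^{1-\beta_2^2/\gamma-o(1)}.$$
Choose $\eta$ so small that $\beta_2^2/\gamma<\beta'^2$ and $\beta_1-C\eta>\beta$.

The function $f$ is convex in $\xi'$, and it is $\sqrt2$-Lipschitz by (F2). By (F4), $\operatorname{Var}f=O(1)$, and almost surely $f\ge Ef-\log N$ for large $N$. Thus eventually $f^2\ge\frac12Ef^2$.

By (7), each term of $f^2$ is $O(\log N)$. So at least $N^{1-\beta'^2}$ terms are nonzero, and at these points $|\hat w|\ge(\beta_1-C\eta)\tau\ge\beta\tau$.

*Part 3).* We remove the high peaks of $\hat w$ with a smooth cutoff. A cutoff widens the band of a polynomial, so we apply it only to a central block of samples.

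Let $n$ be the largest term of the sequence $\lfloor(1+\eta)^k\rfloor$ that is at most $(1-\eta)N$. Put
$$M=\lfloor\eta n\rfloor,\qquad P_n(\theta)=\sum_{M\le j<n}\xi_j'e^{-ij\theta}.$$
For large $N$, at most $4\eta N$ indices below $N$ are omitted. Apply (F1), (F3) and the Borel–Cantelli lemma to the omitted $\xi_j'$, and apply (7) to $\xi''$ and $\xi'$. Almost surely, for large $N$,
$$\|N\hat w-P_n\|_\infty\le C\sqrt\eta\,\ell_N,\qquad\|P_n\|_\infty\le C\ell_n,\tag{9}$$
with $C$ absolute.

Let $E_i=\{\theta:|P_n(\theta)|>\beta_i\ell_n\}$ for $i=1,2$. If $|\sin\theta|\ge1/(\eta n)$ and $|\omega|=1$, then
$$\operatorname{Var}\operatorname{Re}(\omega P_n(\theta))\le\frac n2+\frac1{2|\sin\theta|}\le\frac{(1+\eta)n}2 .$$
Choose a finite set of unimodular $\omega$ such that $|z|\le(1+\eta)\max_\omega\operatorname{Re}(\omega z)$ for all $z\in\mathbb C$. By (F3), each such $\theta$ lies in $E_1$ with probability at most $n^{-\beta_1^2/(1+\eta)^3+o(1)}$. By (8) with $\phi\in\{0,\pi\}$, eventually none of the other $\theta$ lie in $E_1$.

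The values of $n$ grow geometrically. Markov's inequality and the Borel–Cantelli lemma therefore show that, almost surely, the Lebesgue measure of $E_1$ eventually satisfies
$$|E_1|\le n^{-\beta_1^2/(1+\eta)^4}.\tag{10}$$

Let $U$ be the $R_0/M$-neighbourhood of $E_2$, where $R_0$ is a large constant. By (9) and (F1), there is a constant $r>0$ such that every point of $E_2$ is the centre of an arc of radius $r/n$ contained in $E_1$. A maximal $2r/n$-separated subset of $E_2$ thus has at most $n|E_1|/(2r)$ points. The arcs of radius $2r/n+R_0/M$ about these points cover $U$. Hence $|U|=O(|E_1|)$.

Let $\chi$ be the convolution of $1_U$ with the Fejér kernel of degree $M$ and mean one. Then $0\le\chi\le1$ and $\int\chi\,d\theta=|U|$. The tail bound for the kernel gives $1-\chi\le\pi/R_0$ on $E_2$. For $R_0$ large enough, (9) gives $|(1-\chi)P_n|\le\beta_2\ell_n$ on all of $\mathbb T$.

The product $\chi P_n$ involves only the exponentials $e^{-ij\theta}$ with $0\le j<n+M\le N$. So $\chi P_n=N\hat u$ for some $u\in\mathbb C^N$. Put $v=w-u$. By (9) and Parseval's identity,
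$$\|\hat v\|_\infty\le(\beta_2+C\sqrt\eta)\tau,\qquad\|u\|_2^2=\frac1{2\pi N}\int|\chi P_n|^2d\theta=O(|E_1|\log N).$$
In view of (10), both required bounds hold when $\eta$ is small. Finally, $|\hat v|\le|\hat w|+|P_n|/N$, so $v$ is quiet by 1) and (8). ∎

### B. Proof of Lemma 5 (Main Lemma)

Put $b_N=\min(1,t/\tau)$, so that $\max(1/N,-s)=N^{-b_N^2}$. Admissibility keeps $b_N$ bounded away from zero. Our final constant will depend only on $L$, so it suffices to argue along subsequences on which $b_N\to b\in(0,1]$.

Let $D=Lt^2+2mt=2Lt^2-s$. We have $t\to0$, $\tau=O(t)$, and $t^2\ge1/N$ for large $N$. Therefore
$$t\Phi\le D\le3t\Phi\le3\Phi^2,\qquad D\ge N^{-b_N^2},\qquad m/t\le LN^{1-b_N^2}.\tag{11}$$
Put $\omega_\lambda=\alpha_\lambda/|\alpha_\lambda|$ and $p=\sum_\lambda\omega_\lambda a(\lambda)$. Then $\|p\|_2^2=L+O(1/N)$. Since $w$ is quiet, $w^*p=o(t)$.

*Step 1: a feasible point.* Take $\Theta$ from part 2) of Lemma 4, with $\beta=(1-\eta)b$ and $\beta'=(1-\eta/2)b$. Define
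$$\nu=\frac1{|\Theta|}\sum_{\theta\in\Theta}\frac{\hat w(\theta)}{|\hat w(\theta)|}\delta_\theta,\qquad x=x_{\rm true}-(1-\eta)t\sum_\lambda\omega_\lambda\delta_\lambda+(1+4\eta)m\nu .$$
By (F2) and (11), $m^2\|A\nu\|_2^2\le2m^2/|\Theta|=o(D)$.

Also $w^*A\nu\ge(1-\eta)b\tau$, and $t=b_N\tau$ whenever $m>0$. Since $(1+4\eta)(1-\eta)>1+\eta$, we get $(1+4\eta)m\,w^*A\nu\ge(1+\eta)mt$ for large $N$. Expanding the square gives
$$\|y-Ax\|_2^2-\|w\|_2^2\le(1-\eta)^2Lt^2-2(1+\eta)mt+o(D)\le s-\eta D+o(D).$$
So $x$ is feasible for large $N$. Its norm is at most $\|x_{\rm true}\|_1-(1-\eta)Lt+(1+4\eta)m$. This step holds for every $\eta\in(0,1/4)$, and hence
$$\Delta\le m-Lt+o(\Phi).\tag{12}$$
In particular, $(\|x_{\rm est}\|_1+\|x_{\rm true}\|_1)/N=o(\Phi)$.

*Step 2: a dual vector.* Take $v$ from part 3) of Lemma 4, with $\beta=(1+\eta/4)b$ and $\beta'=(1+\eta/3)b$. By (11), $\|w-v\|_2^2=o(D)$.

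The functions $u\mapsto\hat v(\lambda+u/N)/\tau$ tend to zero locally uniformly. By (F1), their derivatives of each order are uniformly bounded. The Arzelà–Ascoli theorem shows that their first two derivatives also tend to zero locally uniformly.

Consider the $2L$ vectors $a(\lambda)$ and $a'(\lambda)/N$. Their Gram matrix converges to a block diagonal matrix whose $2\times2$ blocks have determinant $1/12$. Their inner products with $v$ are $o(\tau)$. Thus the projection of $v$ onto their span has norm $o(\tau)$.

Subtract this projection from $v$. The new $v$ is still quiet, and now $\hat v(\lambda)=\hat v'(\lambda)=0$ on $\Lambda$. The derivative argument applies to it as well. Taylor's formula and (3) give, for large $N$,
$$\|w-v\|_2^2=o(D),\qquad\|\hat v\|_\infty\le(1+\eta/2)t,\qquad|\hat v(\theta)|\le o(t)\,c(\theta,\lambda)\ \text{ on }I_\lambda.\tag{13}$$

Put $t'=(1+\eta)t$ and $q=v+t'p$. On $F$, (3) gives
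$$|\hat q|\le(1+\eta/2)t+t'L\pi/R\le t'.$$
On $I_\lambda$ we have $\hat q=t'\omega_\lambda k_\lambda+\hat v+O(t/N)$.

Write $dx_{\rm est}=\psi\,d|x_{\rm est}|$ with $|\psi|=1$, and set
$$G_\lambda=\int_{I_\lambda}\big(1-\operatorname{Re}(\overline{\omega_\lambda k_\lambda}\,\psi)\big)\,d|x_{\rm est}|,\qquad G=\sum_\lambda G_\lambda.$$
The integrand is at least $c(\theta,\lambda)$, so $G\ge J$. By (13), the contribution of $\hat v$ on the arcs is at most $o(t)G\le(t'-t)G$. Therefore
$$\operatorname{Re}q^*Ax_{\rm est}\le t'\|x_{\rm est}\|_1-tG+o(D),\qquad\operatorname{Re}q^*Ax_{\rm true}=t'\|x_{\rm true}\|_1+o(D).$$
With $h=A(x_{\rm est}-x_{\rm true})$, this gives
$$\operatorname{Re}q^*h\le t'\Delta-tG+o(D).\tag{14}$$

*Step 3: comparing the two bounds.* From here on, $C$ depends only on $L$, and $N$ is large. Feasibility of $x_{\rm est}$ means that
$$s\ge\|w-h\|_2^2-\|w\|_2^2=\|w-q-h\|_2^2-\|w-q\|_2^2-2\operatorname{Re}q^*h .$$
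By (13), $\|w-q\|_2^2=Lt'^2+o(D)$. Using (14) and $s+Lt^2=2t(Lt-m)$, we obtain
$$\|w-q-h\|_2^2+2tG\le2t'(\Delta-m+Lt)+C\eta D .$$
The left side is nonnegative, and (12) bounds the right side by $C\eta D$. Since $w-q=(w-v)-t'p$, it follows from (11) that
$$|\Delta-m+Lt|+G\le C\eta\Phi,\qquad\|h+tp\|_2\le C\sqrt\eta\,\Phi.\tag{15}$$
This proves the bounds on $J$ and $\|h\|_2$.

*Step 4: the individual masses.* By (15), $\operatorname{Re}(\bar\omega_\lambda a(\lambda)^*h)$ differs from $-t$ by at most $C\sqrt\eta\,\Phi$. Splitting the integral that defines $h$, we also have
$$\operatorname{Re}(\bar\omega_\lambda a(\lambda)^*h)=-t_\lambda-G_\lambda+\operatorname{Re}\int_F\overline{\omega_\lambda k_\lambda}\,dx_{\rm est}+o(\Phi).$$
On $F$ we have $|k_\lambda|\le\eta/(8L)$. Summing over $\lambda$ gives
$$\sum_\lambda|t_\lambda-t|\le\eta m_F/8+C\sqrt\eta\,\Phi.$$
Since $m_F=\Delta+\sum_\lambda t_\lambda$, (15) gives $|m_F-m|\le\eta m_F/8+C\sqrt\eta\,\Phi$. Thus $m_F\le C\Phi$, and both remaining bounds follow. ∎

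### C. Proof of Lemma 9

We use the norming sequence of Klass [18] and a truncation argument as in [12, Lemma 1]. Write $S_n=\sum_{j<n}X_j$. Put $g(u)=E\min(X^2/u^2,|X|/u)$, and define $K_n$ by $ng(K_n)=1$. Truncation at $K_n$ gives $E|S_n|\le3K_n$.

Let $d_n=\max(K_n,\ell_n)$ for $n\ge3$. The function $u^2g(u)$ is nondecreasing and $ug(u)$ is nonincreasing. Hence $d_n/\sqrt n$ is nondecreasing and $d_n/n$ is nonincreasing.

Suppose that $\sum_nP(|X|>d_n)<\infty$. Then $\nu=\min\{j\ge3:d_j\ge|X|\}$ is integrable, and the two monotonicity properties give
$$n\min(X^2/d_n^2,|X|/d_n)\le\nu .$$
The left side tends to zero pointwise, so $ng(d_n)\to0$ by dominated convergence. As $ng(K_n)=1$, we must have $d_n=\ell_n$ for large $n$. Then $\sum_nP(|X|>\ell_n)<\infty$, contrary to the moment hypothesis.

The series therefore diverges. Fix an integer $k>6$. Since $kd_n\le d_{k^2n}$, the sequence $d_n$ increases, and $X$ is bounded below, we also have $\sum_nP(X>kd_n)=\infty$.

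Given $n_0$, choose $n_1$ so that, with probability at least $1/2$, some $n\in[n_0,n_1]$ has $X_n>kd_n$. The event that $n$ is the last such index is independent of $S_n$. By Markov's inequality, $P(S_n\ge-6d_n)\ge1/2$. So with probability at least $1/4$, some $n\ge n_0$ has $S_{n+1}\ge(k-6)\ell_n$.

Let $n_0\to\infty$ and apply the zero-one law. This gives $\limsup S_n/\ell_n\ge k-6$ almost surely, and $k$ is arbitrary. ∎
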